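# Maximizing concave piecewise affine functions on tensor powers of compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaubert, Qu and Sridharan proved that a max-min problem arising in max-plus pruning has an exact convex relaxation on the unitary group. We show that every compact Lie group has this property in some faithful representation. For a nontrivial closed subgroup of $O(N)$ with nonnegative character, the relaxation becomes exact in the $d$th tensor power at the threshold $d=\alpha/\gamma+O(N)$. Here $\gamma$ is the gap between the two highest critical values of the normalized character, and $\alpha$ is the logarithm of the tribonacci constant. For $SU(n)$ acting on $\mathbb C^n$ plus $n$ trivial summands, with $n$ large enough, we determine all the exact degrees.

## 1. Introduction

**1.1. Main results.** Let $M$ be a compact smooth submanifold, without boundary, of the unit sphere of a Euclidean space. It has at least two points, and it may be disconnected or finite. We assume that
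$$\langle x,y\rangle\geqslant 0,\qquad \forall x,y\in M, \tag{1}$$
which can be arranged by replacing $x$ by $(x,1)/\sqrt2$. Given an integer $d\geqslant1$, put $\Phi(x)=x^{\otimes d}$. We compare the non-convex problem
$$\max_{x\in M}\ \min_{1\leqslant i\leqslant m}\ \langle p_0,x\rangle^d-\langle p_i,x\rangle^d+c_i-c_0 \tag{2}$$
with its convex relaxation
$$\max_{Z\in\operatorname{conv}\Phi(M)}\ \min_{1\leqslant i\leqslant m}\ \langle\Phi(p_0)-\Phi(p_i),Z\rangle+c_i-c_0 . \tag{3}$$
The degree $d$ is called *exact* if these problems have the same value for all $m$, all $p_0,\dots,p_m\in M$ and all $c_0,\dots,c_m\in\mathbb R$.

The main case is a nontrivial closed subgroup $M=G$ of $O(N)$, with the inner product $\langle x,y\rangle=\operatorname{trace}(x^\top y)/N$. Then $\Phi$ is the $d$th tensor power representation. Condition (1) says that the normalized character $\chi(g)=\langle I,g\rangle$ is nonnegative, which can be obtained by adding trivial summands. Subgroups of $U(n)$ will be embedded in $O(4n)$ by $g\mapsto g\oplus I_n$, so that
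$$\chi(g)=\tfrac12\big(1+\tfrac1n\operatorname{Re}\operatorname{trace}g\big). \tag{4}$$

In this language, [GQS16, Theorem 2.1] says that degree $1$ is exact for $U(n)$ (the matrices $P_i$ there are the $-p_i$). We ask whether this property belongs to the group or to its representation. Can an arbitrary compact group acquire it in a tensor power, and from which power on? There are three answers, of increasing precision.

- For every $M$ as above, all degrees $d\geqslant12/\tau^2$ are exact, where $\tau$ measures the reach of $M$ (Theorem 2.1).
- For every group $G$ as above, let $1-\gamma$ be the second highest critical value of $\chi$. Let $\alpha=0.6093\ldots$ solve $e^{-\alpha}+e^{-2\alpha}+e^{-3\alpha}=1$. The degree $d$ is exact if $d\geqslant\alpha/\gamma+CN$, where $C$ is an absolute constant, and it is not exact if $d<\alpha/\gamma-8N$ (Theorem 3.1).
- For $SU(n)$ with the character (4) and $n$ large enough, $d$ is exact if and only if $1+\cos^{2d}(2\pi/n)\geqslant2\cos^{2d}(\pi/n)$ (Theorem 4.1). The least exact degree is asymptotic to $\alpha n^2/\pi^2$.

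**1.2. Motivation from optimal control.** McEneaney's method [McE07] represents a value function as a minimum of basis functions, and repeatedly discards the least useful ones. In quantum gate synthesis [SGJM10, SMGJ14, GQS14], the state space is $SU(n)$. When the terminal cost is a multiple of the squared Frobenius distance to the target, the basis functions are, up to scaling, $c_i-\langle p_i,x\rangle$ with $p_i$ in the group. The usefulness of the function of index $0$ is then measured by (2) with $d=1$.

Propagation only translates the basis functions and adds constants to them. It therefore also preserves the family $c-\langle p,x\rangle^d$, which corresponds to the terminal cost $1-\langle p,x\rangle^d$. Remark 2.2 of [GQS16] points out that the passage from $SU(n)$ to $U(n)$ loses information, and leaves open the existence of exact relaxations. Our results give one on the group itself, at the price of a sharper terminal cost.

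**1.3. Discussion of the results.** Besides $U(n)$, the paper [GQS16] covers $O(n)$, spheres and $SO(2)$. Other exactness results for matrix manifolds restrict the number or the pattern of the linear forms involved, see [RSW25, SX23, LT26]. Here $m$ and the manifold are arbitrary. We make no claim about the cost of solving (3).

Exactness implies that the cost $1-\langle x,y\rangle^d$ has nonnegative cross-curvature in the synthetic sense of Léger, Todeschi and Vialard [LTV24]. The smooth form of this condition governs convexity in screening problems [FKM11]. The known compact Riemannian examples include spheres, their products and their quotients [KM12]. Costs that are functions of an inner product are studied on spheres and hyperboloids in [Ngu24]. For the squared geodesic distance, the condition forces nonnegative curvature [LTV24, Proposition 1.3]. By contrast, Corollary 2.1 shows that it holds on every closed Riemannian manifold for the squared chordal distance of some isometric embedding.

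The proofs use the description of the reach due to Federer [Fed59] and to Takemura and Kuriki [TK02]. Lemma 2.2 is a variant, for submanifolds, of the reach computations for Veronese varieties in [CLR24, BE23]. The Hölder step in Proposition 2.1 is the classical Aczél–Popoviciu inequality. The central elements of $SU(n)$ responsible for the threshold are known as traps of the control landscape [dFS10, BCC21].

**1.4. Summary of notation.** We write $k(x,y)=\langle x,y\rangle^d=\langle\Phi(x),\Phi(y)\rangle$. By (1), $\Phi$ is an embedding of $M$. If $x\in M$ and $e\perp x$, then $D\Phi(x)e$ is orthogonal to $\Phi(x)$ and has norm $\sqrt d\,\|e\|$. We denote by $\tau$ the largest number such that
$$\operatorname{dist}(y,\mathbb Rx+T_xM)\leqslant(1-\langle x,y\rangle)/\tau,\qquad\forall x,y\in M. \tag{5}$$
It is positive, by Taylor's formula and compactness. It is the tangent of the reach of $M$ in the sphere. We put $L=\sqrt{3+1/(d\tau^2)}$. All constants implied by $O(\cdot)$ are absolute, and $c_*$ denotes a positive absolute constant that may change from line to line.

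## 2. Maximizing over a submanifold of the sphere

To a point $p\in M$ and a finitely supported probability measure $\mu$ on $M\setminus\{p\}$, we associate
$$A=\Phi(p)-\int\Phi\,d\mu,\qquad F(x)=\langle A,\Phi(x)\rangle=k(x,p)-\int k(x,y)\,d\mu(y).$$
Put $a=F(p)$ and $h=\max_MF$, so that $0<a\leqslant h$. Let $b$ be the norm of the projection of $A$ on the tangent space $\mathcal T$ of $\Phi(M)$ at $\Phi(p)$.

**Lemma 2.1.** *(i) If, for all $p$ and $\mu$, the function $F$ has a unique maximizer on $M$, then $d$ is exact.*

*(ii) If $d$ is exact, then for all $p\in M$ and $Z\in\operatorname{conv}\Phi(M)$ there is $x\in M$ such that*
$$\langle\Phi(p)-\Phi(y),\Phi(x)-Z\rangle\geqslant0,\qquad\forall y\in M. \tag{6}$$

*Proof.* (i) The terms of (3) with $p_i=p_0$ are constant, and may be discarded when looking for an optimal point. By the minimax theorem, an optimal $Z$ then maximizes $\langle A,\cdot\rangle$ over $\operatorname{conv}\Phi(M)$, for $p=p_0$ and some $\mu$ supported by $p_1,\dots,p_m$. Hence $Z=\Phi(x)$, where $x$ is the maximizer of $F$.

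(ii) Given $p_0=p$ and $p_1,\dots,p_m$, choose the $c_i$ so that all the terms of (3) vanish at $Z$. Exactness provides $x$ satisfying (6) for $y=p_1,\dots,p_m$. The conclusion follows from the compactness of $M$. □

**Lemma 2.2.** *For all $p,y\in M$, we have $\operatorname{dist}(\Phi(y)-\Phi(p),\mathcal T)\leqslant L\,(1-k(p,y))$.*

*Proof.* Write $y=tp+y'+y''$, with $y'\in T_pM$ and $y''\perp\mathbb Rp+T_pM$, and put $s=t^d$. There is an orthogonal decomposition
$$\Phi(y)=s\,\Phi(p)+t^{d-1}D\Phi(p)y'+t^{d-1}D\Phi(p)y''+R ,$$
where $R$ collects the terms with at least two factors $y'+y''$. The squared distance to be estimated is $(1-s)^2+dt^{2d-2}\|y''\|^2+\|R\|^2$. By (5) and the inequality $dt^{d-1}(1-t)\leqslant1-s$, the middle term is at most $(1-s)^2/(d\tau^2)$.

It remains to show that $\|R\|^2\leqslant2(1-s)^2$. This is clear if $t=0$. Otherwise,
$$\|R\|^2=1-s^2-s^2d\,(t^{-2}-1)\leqslant1-s^2+2s^2\log s .$$
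So it suffices to check that $s^{-2}-4s^{-1}+3-2\log s\geqslant0$ on $(0,1]$. This function vanishes at $1$, and its derivative is $-2s^{-3}(1-s)^2$. □

The next lemma says that $A$ cannot be almost orthogonal to all of $\Phi(M)$, however small $A$ is.

**Lemma 2.3.** *We have $\|A\|\leqslant2Lh$ and $b^2\leqslant4L^2h(h-a)$.*

*Proof.* Integrating Lemma 2.2 against $\mu$ gives $\|A\|^2\leqslant b^2+L^2a^2$. Applied to nearby points, the same lemma shows that every unit speed geodesic $\Gamma$ of $\Phi(M)$ satisfies $\|\Gamma''\|\leqslant L$.

If $b>0$, start such a geodesic at $\Phi(p)$ in the direction of the projection of $A$ on $\mathcal T$. Since $M$ is compact and has no boundary, $\Gamma$ is defined on $\mathbb R$, and
$$h\geqslant\langle A,\Gamma(r)\rangle\geqslant a+br-L\|A\|r^2/2,\qquad\forall r\geqslant 0 .$$
Hence $b^2\leqslant2L\|A\|(h-a)$, which also holds if $b=0$. Therefore
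$$\|A\|^2\leqslant2L\|A\|h-La\,(2\|A\|-La).$$
If $La\leqslant\|A\|$, this gives $\|A\|\leqslant2Lh$. Otherwise $\|A\|<La\leqslant Lh$. The bound on $b$ follows. □

**Proposition 2.1.** *If $x_1$ and $x_2$ maximize $F$ on $M$, then there is $w\perp\mathbb Rx_1+T_{x_1}M$ such that*
$$d\|w\|^2\leqslant4L^2-1,\qquad 1-\langle x_1,x_2\rangle\leqslant\langle w,x_2\rangle .$$

*Proof.* Regard $F$ as a homogeneous polynomial on the ambient space. By Euler's identity and first-order optimality, $\nabla F(x_1)=dh\,(x_1+w)$ with $w\perp\mathbb Rx_1+T_{x_1}M$. Bessel's inequality, for the orthogonal vectors $\Phi(x_1)$ and $D\Phi(x_1)w$, gives $h^2(1+d\|w\|^2)\leqslant\|A\|^2$. The first bound now follows from Lemma 2.3.

Next, $\langle p,x_j\rangle^d=h+\int\langle y,x_j\rangle^d\,d\mu(y)$ for $j=1,2$. By (1) and Hölder's inequality,
$$h+\int\langle y,x_1\rangle^{d-1}\langle y,x_2\rangle\,d\mu(y)\leqslant\langle p,x_1\rangle^{d-1}\langle p,x_2\rangle .$$
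This reads $dh\leqslant\langle\nabla F(x_1),x_2\rangle$, which is the second bound. □

**Theorem 2.1.** *Let $M$ be a compact smooth submanifold without boundary of the unit sphere, satisfying (1). Then every degree $d\geqslant12/\tau^2$ is exact.*

*Proof.* In Proposition 2.1, we have $d\|w\|^2\leqslant11+4/12<d\tau^2$, so $\|w\|<\tau$. By (5),
$$1-\langle x_1,x_2\rangle\leqslant\frac{\|w\|}{\tau}\,(1-\langle x_1,x_2\rangle).$$
Thus $x_1=x_2$, and Lemma 2.1(i) applies. □

Every compact Lie group has a faithful orthogonal representation with nonnegative character, and the tensor powers of such a representation remain faithful. So every compact Lie group has a faithful representation in which the relaxation is exact.

Following [LTV24, Definition 1.1], a finite cost $\mathsf c$ on $M\times M$ has *nonnegative cross-curvature* if, for all $x_0,x_1,p\in M$ and $s\in(0,1)$, there is $x_s\in M$ such that, for all $y\in M$,
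$$\mathsf c(x_s,p)-\mathsf c(x_s,y)\leqslant(1-s)[\mathsf c(x_0,p)-\mathsf c(x_0,y)]+s[\mathsf c(x_1,p)-\mathsf c(x_1,y)].$$
This definition requires neither continuity of $s\mapsto x_s$ nor a twist condition.

**Corollary 2.1.** *Every closed smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space for which the squared Euclidean distance has nonnegative cross-curvature in this sense.*

*Proof.* Embed the manifold isometrically in some $\mathbb R^l$ by Nash's theorem [Nas56]. For small $\varepsilon$, the map $x\mapsto l^{-1/2}(\cos\varepsilon x_j,\sin\varepsilon x_j)_{j\leqslant l}$ embeds it homothetically in a unit sphere, and (1) holds. Compose with $\Phi$, for an exact degree $d$. This is again a homothety, so a rescaling makes the embedding isometric. The required inequality is (6) with $Z=(1-s)\Phi(x_0)+s\Phi(x_1)$. □

## 3. The threshold for a compact group

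In this section, $G$ is a nontrivial closed subgroup of $O(N)$ with $\chi\geqslant0$, and $\mathfrak g$ is its Lie algebra. By translation, we may take $p=I$. A point $g$ is critical for $\chi$ if and only if $g\perp\mathfrak g$. The identity is an isolated critical point, and any minimizer of $\chi$ is another one. Hence
$$\gamma=\min\{1-\chi(g):g\neq I,\ g\text{ critical}\}$$
is well defined and positive. We shall use the function
$$\psi(s)=1-2e^{-s}+e^{-4s}=(1-e^{-s})(1-e^{-s}-e^{-2s}-e^{-3s}).$$
It vanishes at $\alpha$, and $\psi'>0$ on $[\alpha,\infty)$.

**Lemma 3.1.** *If $d$ is exact, then every critical point $g$ satisfies*
$$1-2\chi(g)^d+\chi(g^2)^d\geqslant0. \tag{7}$$

*Proof.* For $0<s<1$, Lemma 2.1(ii) provides $x_s\in G$ such that
$$f(y)=k(x_s,y)-(1-s)k(I,y)-s\,k(g,y)$$
is maximal at $y=I$. The Haar mean of $f$ is zero. So $f(I)\geqslant0$, whence $\chi(x_s)^d\geqslant1-s$. Differentiating $f$ at $I$ then shows that $x_s$ is critical. For small $s$ we have $\chi(x_s)>1-\gamma$, and so $x_s=I$. The inequality $f(I)\geqslant f(g^{-1})$ is now (7). □

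**Lemma 3.2.** *If $\chi(g)=1-\gamma$ and $d<\alpha/\gamma-8N$, then (7) fails.*

*Proof.* Put $s=d\gamma$ and $\varepsilon=N\gamma$, so that $8\varepsilon<\alpha-s$ and $\gamma\leqslant\varepsilon<1/2$. Summing the identity $1-\cos2\theta=4(1-\cos\theta)-2(1-\cos\theta)^2$ over the eigenvalues of $g$ gives $\chi(g^2)\leqslant1-4\gamma+2N\gamma^2$. Hence
$$\chi(g^2)^d\leqslant e^{-4s+2s\varepsilon}\leqslant e^{-4s}+2s\varepsilon,\qquad\chi(g)^d\geqslant e^{-s-s\varepsilon}\geqslant e^{-s}-s\varepsilon .$$
The left side of (7) is thus at most $\psi(s)+4s\varepsilon$. For $0<s<\alpha$, we have $1-e^{-s}\geqslant s/2$ and $e^{-s}+e^{-2s}+e^{-3s}-1\geqslant\alpha-s$. So $\psi(s)\leqslant-s(\alpha-s)/2<-4s\varepsilon$. □

We next describe $G$ near the identity. Let $\|\cdot\|_F=\sqrt N\|\cdot\|$ be the Frobenius norm, and let
$$W=\{g\in G:\|g-I\|_F<1\},\qquad W_0=\{g\in W:\log g\in\mathfrak g\}.$$
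For $g\in W$, the principal logarithm is skew-symmetric and $\|\log g\|\leqslant\frac\pi3\|g-I\|$. Recall also that $\|e^\xi-e^\eta\|\leqslant\|\xi-\eta\|$ for real skew-symmetric $\xi,\eta$.

**Lemma 3.3.** *(i) The set $W_0$ is open and closed in $W$, and $\chi\leqslant1-\gamma$ on $W\setminus W_0$.*

*(ii) Let $\xi=u+\nu$ be skew-symmetric, with $u\in\mathfrak g$, $\nu\perp\mathfrak g$, $\|\xi\|_F<1$ and $e^\xi\in G$. Then $\nu=0$ or $\|\nu\|^2\geqslant2\gamma$.*

*(iii) For $g\in W_0$, we have $\operatorname{dist}(g,\mathbb RI+\mathfrak g)\leqslant2\sqrt N(1-\chi(g))$. Moreover, $\tau^{-2}\leqslant\max(4N,2/\gamma)$.*

*Proof.* (i) The set $W_0$ is closed in $W$ by continuity of the logarithm. It is open because $\exp:\mathfrak g\to G$ is a local diffeomorphism at points of operator norm less than $\pi$. If $W\setminus W_0$ is nonempty, then $\chi$ attains a maximum on it, since its superlevel sets there are compact. A maximizer is a critical point other than $I$.

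(ii) For $0\leqslant r\leqslant1$, we have $\|e^{-ru}e^\xi-I\|\leqslant\|\xi-ru\|\leqslant\|\xi\|$, so this path stays in $W$. If $\nu\neq0$, it starts in $W\setminus W_0$ and remains there. At $r=1$, part (i) gives $2\gamma\leqslant\|e^{-u}e^\xi-I\|^2\leqslant\|\nu\|^2$.

(iii) For $g=e^\xi\in W_0$,
$$\|g-I-\xi\|\leqslant\tfrac12\sqrt N\|\xi\|^2\leqslant(\pi/3)^2\sqrt N(1-\chi(g)).$$
For $g\notin W_0$, we have $1-\chi(g)\geqslant\min(\gamma,1/(2N))$, and the distance is at most $\|g-I\|=\sqrt{2(1-\chi(g))}$. These two bounds and translation invariance give the estimate of $\tau$. □

We now rescale, putting $(\xi,\eta)=d\langle\xi,\eta\rangle$, $|\xi|=\sqrt d\,\|\xi\|$ and $\kappa=\sqrt{N/d}$. Then $\|\xi\|_F=\kappa|\xi|$, and $k(x,y)\leqslant e^{-|x-y|^2/2}$ on $G$. In Lemmas 3.4 and 3.5 and Proposition 3.1, we assume that
$$d\gamma\geqslant1/2,\qquad\kappa\leqslant\kappa_0, \tag{8}$$
where $\kappa_0$ is a sufficiently small absolute constant. By Lemma 3.3(iii), this implies $L^2\leqslant7$.

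**Lemma 3.4.** *Let $K(\xi,\eta)=k(e^\xi,e^\eta)$, for skew-symmetric $\xi,\eta$ with $|\xi|,|\eta|\leqslant10$. The function $K(\xi,\eta)-e^{-|\xi-\eta|^2/2}$ and its derivatives of order at most three are $O(\kappa^2)$, with respect to the norm $|\cdot|$.*

*Proof.* Allow complex skew-symmetric $\xi,\eta$ with $|\xi|,|\eta|\leqslant20$, and extend $(\cdot,\cdot)$ bilinearly. By transposition, $\operatorname{trace}(\xi^j\eta^l)=0$ when $j+l$ is odd. For $j+l\geqslant2$, we have $\frac dN|\operatorname{trace}(\xi^j\eta^l)|\leqslant\kappa^{j+l-2}|\xi|^j|\eta|^l$. Expanding the exponentials, we get
$$d\Big(\tfrac1N\operatorname{trace}(e^{-\xi}e^\eta)-1\Big)=-\tfrac12(\xi-\eta,\xi-\eta)+O(\kappa^2).$$
Since $1/d\leqslant\kappa^2$, the holomorphic extension of $K$ equals $e^{-(\xi-\eta,\xi-\eta)/2}+O(\kappa^2)$ on this domain. Cauchy's inequalities, on polydiscs of dimension at most three, bound the derivatives. □

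**Lemma 3.5.** *Every maximizer of $F$ lies in $W$, and its logarithm $\xi$ satisfies $|\xi|\leqslant4$. At most one maximizer lies in $W_0$.*

*Proof.* Write a maximizer as $x=tI+x'$ with $x'\perp I$, and let $X=t^d\Phi(I)+t^{d-1}D\Phi(I)x'$. The convexity of the $d$th power on $[0,\infty)$ gives
$$k(x,y)\geqslant(t\chi(y))^d+d\,(t\chi(y))^{d-1}\langle x',y\rangle=\langle X,\Phi(y)\rangle,$$
with equality at $y=I$. Hence $h\leqslant\langle X,A\rangle\leqslant2Lh\|X\|$. Putting $s=d(1-t)$ and using $d\geqslant2$, we obtain
$$\tfrac1{28}\leqslant\|X\|^2=t^{2d}+dt^{2d-2}(1-t^2)\leqslant e^{-s}(1+2s).$$
So $s<6$, that is, $|x-I|^2<12$. This proves the first assertion.

Let $x_1=e^{u_1}$ and $x_2=e^{u_2}$ be maximizers in $W_0$. The path $e^{-ru_1}e^{ru_2}$, $0\leqslant r\leqslant1$, stays in $W$, so $x_1^{-1}x_2\in W_0$. Proposition 2.1 and Lemma 3.3(iii) give
$$1-\langle x_1,x_2\rangle\leqslant2\sqrt{27}\,\kappa\,(1-\langle x_1,x_2\rangle).$$
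Thus $x_1=x_2$. □

It remains to exclude maximizers outside $W_0$. Define
$$\Psi(s,t)=1-e^{-s^2/2}-e^{-t^2/2}+e^{-(s+t)^2/2}.$$
This function is nondecreasing in each variable on $[1,\infty)^2$, because $se^{-s^2/2}$ decreases for $s\geqslant1$. Note that $\Psi(\sqrt{2s},\sqrt{2s})=\psi(s)$.

**Proposition 3.1.** *There is an absolute constant $C_1$ with the following property. Let $x$ be a maximizer of $F$, with $\log x=u+\nu$, $u\in\mathfrak g$ and $0\neq\nu\perp\mathfrak g$. Then $\Psi(|\nu|,\sqrt{2d\gamma})<C_1\kappa^2$.*

*Proof.* By Lemma 3.3(ii), $|\nu|^2\geqslant2d\gamma\geqslant1$. Put $z=e^u\in G$ and $q=e^{-|\nu|^2/2}$, so that $1-q>0.39$. We compare $F(x)$ with $qF(z)+(1-q)F(I)$. For $y\in G$, let
$$Q(y)=q\,k(z,y)-k(x,y),\qquad H(y)=Q(y)-Q(I)-(1-q)(1-k(I,y)).$$
Then
$$\int H\,d\mu=F(x)-qF(z)-(1-q)F(I)\geqslant(1-q)(h-a). \tag{9}$$

If $|y-I|\leqslant8$, write $y=e^{v+\sigma}$, with $v\in\mathfrak g$, $\sigma\perp\mathfrak g$ and $|v+\sigma|\leqslant9$, and put $r=e^{-|\sigma|^2/2}$. Replacing $K$ by the Gaussian of Lemma 3.4 turns $Q$ and $H$ into
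$$Q_0=qr\,e^{-|u-v|^2/2}\big(1-e^{(\nu,\sigma)}\big),\qquad H_0=Q_0-(1-q)\big(1-re^{-|v|^2/2}\big). \tag{10}$$
Since $Q_0$ vanishes when $\sigma=0$, the function $v\mapsto Q(e^v)$ on $\mathfrak g$ is $O(\kappa^2)$, as are its first two derivatives. Let $\zeta\in\mathfrak g$ be its gradient at $0$ with respect to $(\cdot,\cdot)$. Thus $|\zeta|=O(\kappa^2)$. Define
$$\ell(y)=\langle D\Phi(I)\zeta,\Phi(y)\rangle=d\,\langle\zeta,y\rangle\,\chi(y)^{d-1}.$$
We have $|\ell|\leqslant|\zeta|$ on $G$, and $|\int\ell\,d\mu|=|\langle D\Phi(I)\zeta,A\rangle|\leqslant|\zeta|b$. So (9) gives
$$(1-q)(h-a)\leqslant|\zeta|b+\int(H-\ell)\,d\mu. \tag{11}$$
We estimate $H-\ell$ in three cases.

*Case 1: $|y-I|>8$.* Since $|z-I|\leqslant4$, we have $Q(y)\leqslant k(z,y)\leqslant e^{-8}$. Also $k(I,y)\leqslant e^{-32}$, while $Q(I)$ and $\ell(y)$ are $O(\kappa^2)$. Hence
$$H(y)-\ell(y)\leqslant-\tfrac13(1-k(I,y)). \tag{12}$$

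*Case 2: $|y-I|\leqslant8$ and $\sigma=0$.* The function $v\mapsto\ell(e^v)=\partial_\xi K(0,v)\zeta$ vanishes at $0$ and has gradient $\zeta$ there. Its second derivatives are $O(|\zeta|)$, by Lemma 3.4. Therefore
$$Q(e^v)-Q(I)-\ell(e^v)=O(\kappa^2)|v|^2 .$$
Since $1-k(I,e^v)\geqslant1-e^{-|e^v-I|^2/2}\geqslant c_*|v|^2$, inequality (12) holds again.

*Case 3: $|y-I|\leqslant8$ and $\sigma\neq0$.* Here $H-\ell=H_0+O(\kappa^2)$, and $|\sigma|^2\geqslant2d\gamma$ by Lemma 3.3(ii). By (10),
$$H_0\leqslant qr\big(1-e^{-|\nu||\sigma|}\big)-(1-q)(1-r)=-\Psi(|\nu|,|\sigma|)\leqslant-\Psi(|\nu|,\sqrt{2d\gamma}). \tag{13}$$

Suppose now that $\Psi(|\nu|,\sqrt{2d\gamma})\geqslant C_1\kappa^2$, and put $\delta=C_1\kappa^2/2$. Choose $C_1$ large, and then $\kappa_0$ so small that $\delta\leqslant1/3$. In all three cases, $H-\ell\leqslant-\delta(1-k(I,\cdot))$. By (11) and Lemma 2.3,
$$\delta h\leqslant(1-q)(h-a)+\delta a\leqslant|\zeta|b=O(\kappa^2)h .$$
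This is impossible when $C_1$ is large enough. □

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $N$ and every nontrivial closed subgroup of $O(N)$ with nonnegative character, the degree $d$ is exact if $d\geqslant\alpha/\gamma+CN$, and is not exact if $d<\alpha/\gamma-8N$.*

*Proof.* The second assertion follows from Lemmas 3.1 and 3.2.

The hypothesis of the first one reads $d\gamma(1-C\kappa^2)\geqslant\alpha$. It implies $C\kappa^2<1$ and $d\gamma\geqslant\alpha(1+C\kappa^2)$. For $C$ large, (8) holds and $\psi(d\gamma)\geqslant c_*C\kappa^2\geqslant C_1\kappa^2$. A maximizer of $F$ outside $W_0$ would have $\Psi(|\nu|,\sqrt{2d\gamma})\geqslant\psi(d\gamma)$, contradicting Proposition 3.1. By Lemma 3.5, $F$ has a unique maximizer, and Lemma 2.1(i) applies. □

**Example 3.1.** An error term of order $N$ cannot be avoided. For $U(n)$ with the character (4), the critical points are the Hermitian unitary matrices, so $\gamma=1/n$ and $\alpha/\gamma=\alpha N/4$. Yet degree $1$ is exact, by [GQS16].

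## 4. The special unitary group

Let $G=SU(n)$ with the character (4), so that $N=4n$. Put $\omega=e^{2\pi i/n}$ and
$$\Delta=1-2\cos^{2d}(\pi/n)+\cos^{2d}(2\pi/n).$$
This is the left side of (7) for $g=\omega I$.

**Lemma 4.1.** *If $n\geqslant10$, then $\gamma=1-\chi(\omega I)=\sin^2(\pi/n)$, and $\Delta\neq0$ for all $d\geqslant1$.*

*Proof.* A point $g$ is critical if and only if $g-g^*$ is scalar. Either $g$ is scalar, or it has eigenvalues with opposite real parts. In the second case, $\operatorname{Re}\operatorname{trace}g\leqslant n-2$, so $1-\chi(g)\geqslant1/n>\sin^2(\pi/n)$. This gives the value of $\gamma$.

The number $\Delta$ lies in $\mathbb Q(\omega)$. One of $(n-1)/2$, $n/2-1$ and $n/2-2$ is an integer $j$ prime to $n$, with $n/4<j<n/2$. The automorphism $\omega\mapsto\omega^j$ sends $\Delta$ to $1-2\cos^{2d}(\pi j/n)+\cos^{2d}(2\pi j/n)$, which is positive. □

**Theorem 4.1.** *There is an absolute constant $n_0$ such that, for all $n\geqslant n_0$ and $d\geqslant1$, the degree $d$ is exact for $SU(n)$ with the character (4) if and only if*
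$$1+\cos^{2d}(2\pi/n)\geqslant2\cos^{2d}(\pi/n).$$
*The least exact degree is $\alpha n^2/\pi^2+O(n)$.*

*Proof.* Necessity is Lemma 3.1, and the last assertion follows from Theorem 3.1 and Lemma 4.1.

Assume that $\Delta\geqslant0$, so that $\Delta>0$. Lemma 3.2 gives $d\geqslant\alpha/\gamma-8N$, and by Theorem 3.1 we may suppose that $d\leqslant\alpha/\gamma+CN$. Hence $d\gamma=\alpha+O(1/n)$ and $\kappa^2=O(1/n)$, and (8) holds for large $n$. By Lemmas 2.1(i) and 3.5, it suffices to exclude a maximizer $x$ outside $W_0$. We keep the notation of the proof of Proposition 3.1.

The logarithm of an element of $W$ has trace in $2\pi i\mathbb Z$. So $\nu=j\nu_1$ and $\sigma=l\nu_1$, where $j,l$ are integers, $\nu_1=(2\pi i/n)I_n$, and
$$|\nu_1|^2/2=d\pi^2/n^2=\alpha+O(1/n).$$
We have $\Psi(2\sqrt{2\alpha},\sqrt{2\alpha})>0.37$, so Proposition 3.1 forces $j=\pm1$. The two signs are symmetric, and we take $j=1$.

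If $l\leqslant-2$, then $H_0\leqslant-1/3$ by (13). If $l\geqslant1$, then $H_0\leqslant-(1-q)^2\leqslant-1/6$ by (10). Together with (12), this shows that
$$H-\ell\leqslant-\tfrac17(1-k(I,\cdot)), \tag{14}$$
except possibly in Case 3 with $l=-1$.

For this remaining case, fix $\nu=\nu_1$ and $\sigma=-\nu_1$. Regard $H$ and $H_0$ as functions of $(u,v)\in\mathfrak g\times\mathfrak g$, on the convex set where $|u+\nu_1|\leqslant4$ and $|v-\nu_1|\leqslant9$. Both functions are invariant under simultaneous conjugation. Since $\mathfrak{su}(n)$ has no nonzero invariant linear form, their differentials vanish at the origin. A direct computation gives $H(0,0)=-\Delta$. By (10),
$$H_0(u,v)-H_0(0,0)=-q^2(1-q^2)\big(1-e^{-|u-v|^2/2}\big)-q(1-q)\big(1-e^{-|v|^2/2}\big).$$
This is at most $-c_*(|u|^2+|v|^2)$. The second derivatives of $H-H_0$ are $O(\kappa^2)$, by Lemma 3.4. So, for large $n$,
$$H(u,v)\leqslant-\Delta-c_*(|u|^2+|v|^2).$$

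Conjugation invariance also shows that $\zeta=0$ when $u=0$. The mixed derivatives in $(u,v)$ of $Q(e^v)$ are $O(\kappa^2)$, by Lemma 3.4 and (10). Hence $|\zeta|=O(\kappa^2)|u|$. Since $\zeta$ is traceless, $\ell(e^{-\nu_1})=0$, and Lemma 3.4 gives $\ell(e^{v-\nu_1})=O(\kappa^2)|u||v|$. Therefore $H-\ell\leqslant-\Delta-c_*|u|^2$ in the remaining case.

Combining this with (14), and using $\Delta+|u|^2\leqslant18$, we obtain
$$H-\ell\leqslant-c_*(\Delta+|u|^2)(1-k(I,\cdot))\qquad\text{on all of }G .$$
Now (11) and the second bound of Lemma 2.3 yield
$$
\begin{aligned}
(1-q)(h-a)+c_*(\Delta+|u|^2)a&\leqslant O(\kappa^2)\,|u|\sqrt{h(h-a)}\\
&\leqslant O(\kappa^2)\big(|u|^2h+h-a\big)\\
&\leqslant O(\kappa^2)\big(|u|^2a+17(h-a)\big).
\end{aligned}
$$
For large $n$, the right side is absorbed by the left side, leaving $\Delta a\leqslant0$. This contradicts $\Delta>0$ and $a>0$. □

**Remark 4.1.** For $SU(n)$ with $n$ large, Lemma 3.3(iii) gives $\tau^2\geqslant\gamma/2$. So Theorem 3.1 shows that the order $\tau^{-2}$ in Theorem 2.1 is optimal: the constant $12$ cannot be replaced by a number smaller than $\alpha/2$.

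**Remark 4.2.** We have not computed $C$ or $n_0$. The condition of Theorem 4.1 is necessary for every $n\geqslant2$, but we have proved its sufficiency only for large $n$. For every group covered by Theorem 3.1, Theorem 2.1 and Lemma 3.3(iii) give the explicit sufficient condition $d\geqslant\max(48N,24/\gamma)$.

## References

[BCC21] P. Birtea, I. Caşu, and D. Comănescu. Constraint optimization and SU(N) quantum control landscapes. arXiv:2103.11132.

[BE23] P. Breiding and S. Eggleston. Reach of Segre–Veronese manifolds. arXiv:2307.04224.

[CLR24] A. Cazzaniga, A. Lerario, and A. Rosana. What is the probability that a random symmetric tensor is close to rank-one? *SIAM J. Appl. Algebra Geom.*, 8, 2024.

[dFS10] P. de Fouquieres and S. G. Schirmer. Quantum control landscapes: a closer look. arXiv:1004.3492.

[Fed59] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

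[FKM11] A. Figalli, Y.-H. Kim, and R. J. McCann. When is multidimensional screening a convex program? *J. Econom. Theory*, 146:454–478, 2011.

[GQS14] S. Gaubert, Z. Qu, and S. Sridharan. Bundle-based pruning in the max-plus curse of dimensionality free method. In *Proceedings of MTNS*, 2014. arXiv:1402.1436.

[GQS16] S. Gaubert, Z. Qu, and S. Sridharan. Maximizing concave piecewise affine functions on the unitary group. *Optim. Lett.*, 10(4):655–665, 2016.

[KM12] Y.-H. Kim and R. J. McCann. Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *J. Reine Angew. Math.*, 664:1–27, 2012.

[LT26] Y. Luan and T.-Y. Tam. Planar convexity of isotropy orbits via cohomology and common zeros. arXiv:2611.02575.

[LTV24] F. Léger, G. Todeschi, and F.-X. Vialard. Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures. arXiv:2409.18112.

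[McE07] W. M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. *SIAM J. Control Optim.*, 46(4):1239–1276, 2007.

[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63:20–63, 1956.

[Ngu24] D. Nguyen. Families of costs with zero and nonnegative MTW tensor in optimal transport and the c-divergences. arXiv:2401.00953.

[RSW25] A. Ramachandran, K. Shu, and A. L. Wang. Hidden convexity, optimization, and algorithms on rotation matrices. *Math. Oper. Res.*, 50(2):1454–1477, 2025.

[SGJM10] S. Sridharan, M. Gu, M. R. James, and W. M. McEneaney. Reduced-complexity numerical method for optimal gate synthesis. *Phys. Rev. A*, 82:042319, 2010.

[SMGJ14] S. Sridharan, W. M. McEneaney, M. Gu, and M. R. James. A reduced complexity min-plus solution method to the optimal control of closed quantum systems. *Appl. Math. Optim.*, 2014.

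[SX23] M. Song and Y. Xia. Linear programming on the Stiefel manifold. arXiv:2301.06918.

[TK02] A. Takemura and S. Kuriki. On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. *Ann. Appl. Probab.*, 12:768–796, 2002.
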